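# DL-Lite Bayesian Networks with Rational Link Functions: A Dichotomy for Exact Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** DL-Lite Bayesian networks admit polynomial-time inference with positive evidence, but they relate all pairs of individuals with the same probability. We let this probability be a fixed rational function f(x,y) of a parameter of the sender and a parameter of the receiver, and we classify all such functions. Exact inference with positive evidence is polynomial if f is a noisy-OR, meaning that 1−f is a function of x times a function of y. Otherwise it is #P-hard, even with one role and with parameters of logarithmic length confined to any fixed open box. We also show that counting weighted edge covers of complete bipartite graphs is #P-hard when the weight matrix has rank one.

## 1 Introduction

Relational models usually owe their tractability to symmetry. The DL-Lite Bayesian networks of Mauá and Cozman [13] are a good example. Their groundings have unbounded treewidth, yet the probability of positive evidence can be computed in polynomial time, because all groundings of a role share one probability. Statistical models of networks rarely make this assumption. They give each individual a propensity to send ties and a propensity to receive them, and combine the two through a link function [7, 14, 16].

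In this paper we ask which link functions keep inference tractable. Consider the assertions

$$\mathsf{Trader}\equiv\exists\mathsf{sellsTo}\sqcap\exists\mathsf{sellsTo}^-,\qquad \mathbb P(\mathsf{sellsTo}(a,b))=f(x_a,y_b).$$

No two individuals need be interchangeable, so the known algorithm does not apply. The known hardness proofs do not apply either: they write a graph into an arbitrary table of probabilities, whereas here the table may have rank one.

Our main result answers the question for every rational f. Exact inference with positive evidence is polynomial when 1−f(x,y) factors as ξ(x)η(y), and #P-hard in every other case. Thus x+y−xy is tractable, while xy, (x+y)/2 and xy/(1+xy) are hard.

Sections 2 and 3 give background and define the model. Section 4 proves the dichotomy, apart from a reduction from the permanent that is given in Section 5. Section 6 treats edge covers of complete bipartite graphs. Section 7 discusses related work, and Section 8 extends the hardness result to random parameters.

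## 2 DL-Lite Bayesian networks, and covers

The root nodes of a *DL-Lite Bayesian network* [13] are primitive concepts and roles. Every other concept is defined, acyclically, as a conjunction of concepts, negated primitive concepts, and formulas $\exists\mathsf r$ and $\exists\mathsf r^-$. Here $\exists\mathsf r(a)$ says that $\mathsf r(a,b)$ holds for some b, and $\exists\mathsf r^-(b)$ says that it holds for some a. The domain is a list of N individuals, and the groundings of root nodes are independent.

Evidence **E** is *positive* if it only sets groundings to true. *Inference* is the exact computation of $\mathbb P(\mathbf E)$. Hardness refers to polynomial-time Turing reductions. We use Valiant's theorem that the permanent of a 0/1 matrix is #P-hard [17].

Take an m×n matrix of independent Boolean entries, where entry (a,b) is false with probability $q_{ab}$. Let R and C be sets of *observed* rows and columns. The *cover probability* γ is the probability that every observed row and column contains a true entry. By inclusion–exclusion,

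$$\gamma=\sum_{I\subseteq R}\sum_{J\subseteq C}(-1)^{|I|+|J|}\prod_{(a,b):\ a\in I\text{ or }b\in J}q_{ab}.\tag{1}$$

The reduction of inference to cover probabilities in [13] does not need equal probabilities, and we recall it. Unfolding the definitions turns positive evidence into a conjunction of literals on primitive concepts, atoms $\mathsf r(a,b)$, and existential statements. If two literals conflict, the probability is zero. Otherwise, delete each existential statement that is implied by one of the atoms. The remaining literals and atoms are then independent of each other and of the existential statements, and different roles are independent. Hence $\mathbb P(\mathbf E)$ is a product of root probabilities and one cover probability per role.

## 3 Link functions

A *link* is a function f: U×V→[0,1], where U and V are nonempty open boxes in Euclidean spaces, and f is a quotient of polynomials with rational coefficients whose denominator has no zero in U×V.

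Each role is assigned a link. For each role and individual a, the input gives rational parameters $x_a\in U$ and $y_a\in V$, and $\mathbb P(\mathsf r(a,b))=f(x_a,y_b)$. Each grounding of a primitive concept may have its own rational probability.

Write q=1−f. We call f a *noisy-OR* if

$$q(x,y)\,q(x',y')=q(x,y')\,q(x',y)\quad\text{for all }x,x',y,y'.\tag{2}$$

Equivalently, q(x,y)=ξ(x)η(y) for some functions ξ and η. Since (2) is an identity between rational functions, a link that violates it also violates it on every open sub-box.

*Example 1.* Suppose a tie arises when either party initiates it, and the parties do so independently with probabilities x and y. Then f=x+y−xy, a noisy-OR.

*Example 2.* The Chung–Lu link xy [7] violates (2). So does the logistic link xy/(1+xy) of the Rasch and bipartite configuration models [14, 16]. So do the average (x+y)/2 and the inner product of feature vectors.

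## 4 Marginal inferences

We begin with the tractable side.

**Theorem 1.** *Fix a finite set of noisy-OR links. Given a network that uses these links, a domain, the parameters and positive evidence, inference takes polynomial time.*

*Proof.* By (2), the matrix $(q_{ab})$ has rank at most one, so we can find rationals with $q_{ab}=\xi_a\eta_b$. In the term of (1) indexed by I and J, the exponent of $\xi_a$ is n if a∈I and |J| otherwise. Similarly, the exponent of $\eta_b$ is m or |I|. Grouping terms by i=|I| and j=|J| gives $\gamma=\sum_{i,j}(-1)^{i+j}X_{ij}Y_{ij}$, where

$$X_{ij}=[z^i]\prod_{a\in R}(\xi_a^j+z\xi_a^n)\prod_{a\notin R}\xi_a^j,\qquad Y_{ij}=[z^j]\prod_{b\in C}(\eta_b^i+z\eta_b^m)\prod_{b\notin C}\eta_b^i$$

and $0^0=1$. Expanding these products takes $O(N^3)$ operations per role, on numbers of polynomial length. □

Our main result is the converse.

**Theorem 2.** *Fix a link f that is not a noisy-OR. Then inference with positive evidence is #P-hard. This holds for the network with one role* $\mathsf r$ *with link f and one concept* $\mathsf s\equiv\exists\mathsf r\sqcap\exists\mathsf r^-$*, when the evidence asserts* $\mathsf s$ *of the first half of the domain and each parameter has O(log N) bits.*

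The theorem applies equally to the restriction of f to any fixed open sub-box. Hardness therefore persists when all role probabilities are within any fixed distance of each other.

The proof has three steps. We first use an inference oracle to evaluate a certain polynomial at arbitrary points. We then use the unobserved individuals to attach arbitrary weights to the observed ones. Finally, in Section 5, we extract the permanent from the weighted sum.

Choose rational x, x′, y, y′ at which (2) fails, and restrict f to the segments from x to x′ and from y to y′. We may thus assume that parameters are scalars in [0,1]. Write q=A/B with coprime $A,B\in\mathbb Z[x,y]$, where B has no zero in $[0,1]^2$. Put g=B/A.

For a set S of rows and a set T of columns, let

$$\Pi_{S,T}=\prod_{(a,b)\in S\times T}B(x_a,y_b)\prod_{(a,b)\notin S\times T}A(x_a,y_b).$$

Define two integer polynomials, both of degree O(mn):

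$$\Phi(\mathbf x,\mathbf y)=\sum_{S\supseteq[m]\setminus R}\ \sum_{T\supseteq[n]\setminus C}(-1)^{|S\cap R|+|T\cap C|}\,\Pi_{S,T},$$

$$\Psi(\mathbf x,\mathbf y;\mathbf u,\mathbf v)=\sum_{S\subseteq[m]}\sum_{T\subseteq[n]}\Pi_{S,T}\prod_{a\in S}u_a\prod_{b\in T}v_b.$$

We call $x_a,y_b$ the *sites* and $u_a,v_b$ the *weights*. Taking complements in (1) gives

$$\Phi=(-1)^{|R|+|C|}\,\gamma\prod_{a,b}B(x_a,y_b).\tag{3}$$

Say that a family of polynomials *can be evaluated* if its values at integer points can be computed in polynomial time with the oracle at hand.

**Lemma 1.** *With an oracle for γ at given m, n, R, C, the corresponding Φ can be evaluated. The parameters sent to the oracle have length logarithmic in the length of the evaluation point.*

*Proof.* The desired integer has polynomially many bits. By Chinese remaindering it suffices to find it modulo polynomially many odd primes ℓ of polynomial magnitude. Let W be the least power of two above ℓ. Replace each coordinate z by z′/W, where 0≤z′<ℓ and z′≡Wz (mod ℓ). The new coordinates lie in [0,1], so the oracle and (3) give the value of Φ there. That value lies in $\mathbb Z[1/2]$ and has the desired residue modulo ℓ. □

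A polynomial of polynomial degree that can be evaluated at integer points can also be evaluated at points with densely represented coordinates in $\mathbb Z[s,t]$, by interpolation on a grid. Substituting the reciprocal of a common denominator for t handles coordinates in $\mathbb Q[s]$. Lifting and then reducing handles coordinates in K[t], for a finite field $K=\mathbb F_p[s]/(\pi)$. We use these facts freely.

We now use the failure of (2). If every irreducible factor of AB involved only one variable, q would satisfy (2). So AB has an irreducible factor $\Gamma\in\mathbb Z[x,y]$ involving both variables, and Γ divides exactly one of A and B. Write $AB=\Gamma^eH_0$ with $\Gamma\nmid H_0$, and put $H=H_0\cdot\partial_x\Gamma\cdot\partial_y\Gamma$. Then $\Gamma\nmid H$.

A point (α,β) over a field is *good* if Γ(α,β)=0 and H(α,β)≠0. Good points $(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$ are *separated* if $(AB)(\alpha_i,\beta_j)\ne0$ whenever i≠j.

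**Lemma 2.** *There is an integer c, depending only on A and B, such that the following hold over every field F of characteristic zero or greater than c.*

*(a) If X⊆F has at least ck elements, there are k separated points with each* $\alpha_i\in X$ *and each* $\beta_i$ *algebraic of degree at most c over F. They can be chosen greedily.*

*(b) For separated points and* $\partial\in\{\partial_x,\partial_y\}$*, the functions* $1,(\partial g/g)(\alpha_1,y),\dots,(\partial g/g)(\alpha_k,y)$ *of y are linearly independent.*

*The same statements hold with x and y exchanged.*

*Proof.* (a) The polynomials Γ and H are coprime in $\mathbb Q(x)[y]$. So the ideal they generate in $\mathbb Z[x,y]$ contains a nonzero polynomial in x alone. For c large, this polynomial and the leading coefficient of Γ in y remain nonzero over F. Every α that is a root of neither extends to a good point (α,β), with β of bounded degree.

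If $(\alpha_j,\beta_j)$ is good, then $(AB)(x,\beta_j)$ and $(AB)(\alpha_j,y)$ are nonzero polynomials, because $H_0$ and both derivatives of Γ are nonzero at that point. So each chosen point forbids boundedly many values of α and of β. Moreover, each β occurs in boundedly many good points, since Γ(x,β) is nonzero if β occurs in any. Each chosen point thus excludes boundedly many elements of X, which proves (a).

(b) The function ∂g/g equals ±e ∂Γ/Γ plus a function that is regular wherever $H_0\neq0$. Take c≥e. Then $(\partial g/g)(\alpha_i,y)$ has a pole at $\beta_i$, and by separation it has none at $\beta_j$ for j≠i. In a linear relation its coefficient must therefore vanish, and then so must the coefficient of 1. □

We combine this lemma with an elementary fact. Suppose that linearly independent rational functions have a common denominator and numerators of degree at most D. Then their values at any D+1 points where the denominator is nonzero form a matrix of full row rank. Gaussian elimination finds a nonsingular maximal submatrix.

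**Proposition 1.** *If Φ can be evaluated for m=n=2k and R=C=[k], then Ψ can be evaluated for m=n=k.*

*Proof.* Write **x**, **y** for the observed sites and **x**′, **y**′ for the unobserved ones. Unobserved rows and columns belong to every S and T in the definition of Φ. Hence

$$\Phi=\Psi(\mathbf x,\mathbf y;\mathbf u,\mathbf v)\prod_{a,j}A(x_a,y'_j)\prod_{i,b}A(x'_i,y_b)\prod_{i,j}B(x'_i,y'_j),\tag{4}$$

where

$$u_a=-\prod_j g(x_a,y'_j),\qquad v_b=-\prod_i g(x'_i,y_b).\tag{5}$$

We will solve (5) for the unobserved sites in power series.

First we choose a base point whose sites are integers of magnitude O(k). Apply Lemma 2 with X={1,…,ck}. Together with the fact above, it lets Gaussian elimination find **x** and **y**′ such that all $(AB)(x_a,y'_j)$ are nonzero and the matrix $[(\partial_yg/g)(x_a,y'_j)]$ is nonsingular. Choose **y** and **x**′ symmetrically, also avoiding the O(k) roots of the nonzero polynomials $(AB)(\cdot,y'_j)$. Define the base weights by (5). At this base point the factor multiplying Ψ in (4) is nonzero, and the Jacobians of **y**′↦**u** and **x**′↦**v** are nonsingular.

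Let (**x**(s),**y**(s);**u**(s),**v**(s)) be the line that passes through the base point at s=0 and through the desired evaluation point at s=1. By the formal implicit function theorem, (5) has solutions **x**′(s), **y**′(s) in $\mathbb Q[[s]]$ that start at the base point.

Along the line, Ψ is a polynomial in s of degree at most $D=O(k^2)$. Compute **x**′(s) and **y**′(s) modulo $s^{D+1}$, evaluate Φ there, and divide by the invertible factor in (4). This gives the polynomial modulo $s^{D+1}$, hence exactly. Now set s=1.

It remains to bound the cost of finding the series. We treat **y**′, as **x**′ is symmetric. Put **w**=**y**′−**y**′(0). Clearing denominators in (5) gives equations $F_a(s,\mathbf w)=0$. Each $F_a$ is an integer polynomial of degree O(k), given by a short formula, and the sum of the absolute values of its coefficients has polynomial length. Also F(0,0)=0, and the Jacobian J in **w** at the origin has determinant Δ≠0.

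Substitute $s=\Delta^2\sigma$ and $\mathbf w=\Delta\boldsymbol\omega$, and multiply by $\operatorname{adj}(J)/\Delta^2$. The system becomes $\boldsymbol\omega=G(\sigma,\boldsymbol\omega)$, where G has integer coefficients and each of its monomials is divisible by σ or has degree at least two in $\boldsymbol\omega$. Iterating G from zero therefore gains one correct power of σ per step.

Let μ≥1 bound the sum of the absolute coefficients of each component of G. It can be taken of polynomial length. If $|\sigma|\le\mu^{-2}$ and $\|\boldsymbol\omega\|_\infty\le\mu^{-1}$, then $\|G\|_\infty\le\mu^{-1}$. So all iterates are bounded by 1 on the disc $|\sigma|\le\mu^{-2}$. By Cauchy's estimate, their coefficients of $\sigma^i$ are integers of magnitude at most $\mu^{2i}$. Thus D truncated iterations take polynomial time. □

Proposition 2 below shows that evaluating Ψ suffices to compute the permanent of a d×d matrix. In the composed reduction all numbers have length polynomial in d, and every oracle query has N≥d. By Lemma 1 the parameters therefore have O(log N) bits. This proves Theorem 2.

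## 5 Encoding the permanent

Wherever all $A(x_a,y_b)$ are invertible, put

$$Z=\frac{\Psi}{\prod_{a,b}A(x_a,y_b)}=\sum_{S,T}\ \prod_{a\in S}u_a\prod_{b\in T}v_b\prod_{(a,b)\in S\times T}g(x_a,y_b).$$

The obstacle to building gadgets in Z is that every row interacts with every column. We overcome it in a finite field, where a suitable power of every nonzero interaction is 1, so that a group of rows can detect the zero interactions and ignore the rest.

**Proposition 2.** *If Ψ can be evaluated for m=n, then the permanent of a 0/1 matrix can be computed in polynomial time with the same oracle.*

*Proof.* We may assume that Γ divides B. Indeed, let Z\* and Ψ\* be obtained by exchanging A and B. Replacing S by its complement gives

$$Z^*(\mathbf x,\mathbf y;\mathbf u,\mathbf v)=Z(\mathbf x,\mathbf y;\mathbf u',\mathbf v')\prod_au_a,\qquad u'_a=\frac1{u_a},\quad v'_b=\frac{v_b}{\prod_ag(x_a,y_b)}.$$

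So we can compute Ψ\* at points where all $u_a$ and all $(AB)(x_a,y_b)$ are nonzero. Any other point is handled by interpolation along a line joining it to such a point, since the line contains only polynomially many exceptions.

Let M be a d×d matrix with 0/1 entries. We compute per M modulo each of the first d primes above $c_1d^6$, for a sufficiently large constant $c_1$. These primes have polynomial magnitude and their product exceeds d!, so this suffices.

Fix such a prime p. Let K be the field with $p^{c!}$ elements, and let κ=|K|−1. Since K has polynomial size, it can be constructed and searched exhaustively. Lemma 2 with $X=F=\mathbb F_p$ gives 2d separated points in $K^2$. Name them $(\alpha_i,\beta_i)$ and $(\alpha'_j,\beta'_j)$, for 1≤i,j≤d.

We work in K[[t]]. Every row site x will be congruent modulo t to the first coordinate of one of these points, and every column site y to the second coordinate of one. Since A divides $H_0$, the value A(x,y) is always a unit. Furthermore:

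(∗) *g(x,y) is divisible by t if x and y come from the same point, and is a unit otherwise.*

*Writing M into weights.* Define

$$G_0(y)=\prod_{i=1}^dg(\alpha_i,y),\qquad G_i(y)=G_0(y)\,(\partial_xg/g)(\alpha_i,y)\quad(1\le i\le d).$$

By Lemma 2(b) these functions are linearly independent over K, hence over K(t). They have common denominator $\prod_iA(\alpha_i,y)^2$ and numerators of degree O(d). So for each j we can select sites $y_{j0},\dots,y_{jd}$, from among O(d) distinct elements of $\beta'_j+t\mathbb F_p$, such that the matrix $[G_i(y_{jh})]_{i,h}$ is nonsingular.

Cramer's rule now gives polynomials $w_{jh}\in K[t]$ and a nonzero $\rho\in K[t]$ such that, for 1≤i,j≤d,

$$\sum_hw_{jh}G_0(y_{jh})=0,\qquad\sum_hw_{jh}G_i(y_{jh})=\rho M_{ij}.\tag{6}$$

For ρ we take the product of the d determinants of numerators. Then ρ and the $w_{jh}$ have degree $O(d^3)$, independently of p. Put

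$$L=d\deg\rho+1,\qquad\delta=t^L,\qquad\varepsilon=\delta^{d+1}.$$

For $c_1$ large enough, κ≥(2d+1)(d+1)L, so $\varepsilon^{2d+1}$ divides $t^\kappa$.

*The instance.* It has four parts.

- For each i, *row cluster i* has two rows, at sites $\alpha_i$ and $\alpha_i+\delta$, with weights −ε and ε.
- For each j, *column cluster j* has d+1 columns, at sites $y_{jh}$, with weights $\varepsilon w_{jh}$.
- For each j and each $\zeta\in K^\times$, there are κ *control rows* at site $\alpha'_j$, with weight −ζ.
- For each i and each $\zeta\in K^\times$, there are κ *control columns* at site $\beta_i$, with weight −ζ.

Add copies of a row with weight zero to make the instance square. This does not change Z. The instance has polynomial size, so we can compute Ψ, and hence Z modulo $t^\kappa$.

*Summing out the controls.* Fix T and sum over all choices of control rows. Those at site $\alpha'_j$ contribute the factor

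$$\prod_{\zeta\in K^\times}(1-\zeta Q)^\kappa=(1-Q^\kappa)^\kappa,\qquad\text{where }Q=\prod_{b\in T}g(\alpha'_j,y_b).$$

If T meets column cluster j, then t divides Q by (∗), and the factor is 1 modulo $t^\kappa$. Otherwise Q is a unit, so $Q^\kappa\equiv1\pmod t$, and the factor is 0 modulo $t^\kappa$.

Modulo $t^\kappa$, we may therefore delete the control rows and require that T meet every column cluster. This requirement does not involve the control columns, which now interact only with the row clusters. By the same argument we may delete the control columns and require that S meet every row cluster.

*The remaining sum.* A term that uses more than 2d rows and columns in total is divisible by $\varepsilon^{2d+1}$. Every other term uses exactly one member of each cluster. Hence, modulo $\varepsilon^{2d+1}$,

$$Z\equiv\varepsilon^{2d}\sum_{z\in\{0,1\}^d}(-1)^{d-|z|}\prod_{j=1}^d\Big(\sum_hw_{jh}\prod_{i=1}^dg(\alpha_i+z_i\delta,\,y_{jh})\Big).$$

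Since the denominators are units, the innermost product is $G_0(y_{jh})+\delta\sum_iz_iG_i(y_{jh})$ modulo $\delta^2$. By (6), the j-th parenthesis is $\delta\rho\sum_iz_iM_{ij}$ modulo $\delta^2$. The product over j is therefore $\delta^d\rho^d\prod_j\sum_iz_iM_{ij}$ modulo $\delta^{d+1}=\varepsilon$.

Ryser's formula [15] states that $\sum_z(-1)^{d-|z|}\prod_j\sum_iz_iM_{ij}=\operatorname{per}M$. Consequently

$$Z\equiv\varepsilon^{2d}\delta^d\rho^d\operatorname{per}M\pmod{\varepsilon^{2d}\delta^{d+1}}.$$

The polynomial $\rho^d$ is nonzero and has degree less than L, so it is nonzero modulo δ. One coefficient of Z thus determines per M modulo p. □

## 6 Counting edge covers

The proof of Theorem 2 used unobserved individuals. If the numbers of rows and columns may differ, we can do without them.

**Theorem 3.** *Fix a link f. Given* $x_1,\dots,x_m$ *and* $y_1,\dots,y_n$*, consider the random bipartite graph that contains each edge (a,b) independently with probability* $f(x_a,y_b)$*. The probability that it has no isolated node is computable in polynomial time if f is a noisy-OR. Otherwise it is #P-hard to compute, even with parameters of O(log(m+n)) bits.*

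*Proof.* The first claim was shown in the proof of Theorem 1. For the second, pass to scalars as before. By Lemma 1, Φ can be evaluated when all rows and columns are observed. We show how to simulate unobserved rows by adding observed columns.

Fix an integer $y_0$ for which $g(x,y_0)$ is defined and nonconstant. Choose integers $\theta_1,\theta_2$ with $(AB)(\theta_i,y_0)\ne0$ such that, writing $g_i=g(\theta_i,y_0)$, the numbers $g_1^ig_2^j$ are distinct for 0≤i,j≤m. To do so, take $g_1\ne\pm1$ and then avoid $O(m^2)$ values of $\theta_2$.

Let R be the desired set of observed rows. Set $x_a(s)=\theta+s(x_a-\theta)$, where $\theta=\theta_1$ for a∈R and $\theta=\theta_2$ otherwise. Declare all rows observed, and let $\varphi_S(s)$ be the sum of the terms of Φ with row set S. Its degree is at most some D=O(mn).

Now add h observed columns at site $y_0$, evaluate Φ, and divide by $\prod_aA(x_a(s),y_0)^h$. The result is

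$$\sum_S\varphi_S(s)\,(1-P_S(s))^h,\qquad\text{where }P_S(s)=\prod_{a\in S}g(x_a(s),y_0).\tag{7}$$

The number $P_S(0)=g_1^{|S\cap R|}g_2^{|S\setminus R|}$ takes at most $(m+1)^2$ values, and it determines whether S contains all rows outside R. By Hermite interpolation we find, in polynomial time, a polynomial χ such that $\chi(1-P_S(0))$ is 1 for such S and 0 for the others, and whose first D derivatives vanish at all these points.

Combining the sums (7) with the coefficients of χ gives $\sum_{S\supseteq[m]\setminus R}\varphi_S(s)$ modulo $s^{D+1}$, hence exactly. At s=1 this is the desired Φ, up to the sign $(-1)^{m-|R|}$.

The argument did not depend on which of the original columns were observed. So we may apply it again with rows and columns exchanged, and conclude that Φ can be evaluated for all R and C. Propositions 1 and 2 finish the proof. □

**Corollary 1.** *Given positive rationals* $x_a,y_b$ *of O(log(m+n)) bits, it is #P-hard to compute* $\sum_F\prod_{(a,b)\in F}x_ay_b$*, where F ranges over the edge covers of* $K_{m,n}$*.*

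*Proof.* Dividing this sum by $\prod_{a,b}(1+x_ay_b)$ gives the probability in Theorem 3 for the logistic link. □

## 7 Related work

The model, its reduction to covers, and its tractability with uniform probabilities are due to Mauá and Cozman [13]; see also [8]. For unequal probabilities they suggest the approximation scheme of Liu, Lu and Zhang [12]. Our lower bounds concern exact values and are compatible with such schemes.

Counting edge covers is #P-hard on general bipartite graphs [6, 1], which implies hardness for arbitrary tables of probabilities. Corollary 1 needs neither an input graph nor weights of rank above one. By contrast, the corresponding sum over perfect matchings is polynomial for weight matrices of any fixed rank [2].

Lifted inference for two-variable logic [19] handles a bounded number of kinds of individuals. Van den Broeck and Darwiche [18] extend lifted inference to binary evidence of bounded Boolean rank. Theorem 2 with f=xy shows that the analogous statement for probability tables of bounded real rank fails, unless all of #P is computable in polynomial time. Bui, Huynh and de Salvo Braz [5] allow distinct unary soft evidence on every individual. The proof of Theorem 1 combines their idea of grouping subsets by size with the use of inclusion–exclusion for noisy-OR models, as in Heckerman [10].

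Two devices in the hardness proof come from complexity theory. Inverting a map in power series and then truncating, as in Proposition 1, follows Bläser and Jindal's treatment of symmetric polynomials [4]. Testing for zero by Fermat's little theorem and raising the precision of the test, as our controls do, is familiar from circuit complexity [3].

## 8 Extensions, and conclusion

The parameters produced by our reduction are contrived. Random self-reduction [11, 9] shows that random parameters are also hard.

**Corollary 2.** *Let f be a link with scalar parameters that is not a noisy-OR. Fix nondegenerate closed intervals with rational endpoints in U and V. Cut each into W equal parts, and draw all parameters independently and uniformly from the left endpoints of the parts. Suppose an algorithm runs in time polynomial in N and W and, for every even N and every power of two W, computes* $\mathbb P(\mathbf E)$ *for the network and evidence of Theorem 2 with probability at least 9/10. Then the permanent has a bounded-error randomized polynomial-time algorithm.*

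*Proof.* Rescale both intervals to [0,1]. Only Lemma 1 calls the oracle, so it suffices to find Φ(**z**) modulo primes ℓ>3D+1, where D bounds the degree of Φ.

Choose a uniform $\mathbf z'\in\mathbb F_\ell^{2N}$. Each of the ℓ−1 points **z**+i**z**′ with i≠0 is uniformly distributed. Lift each of its coordinates to a uniformly chosen element of {0,1/W,…,(W−1)/W} with that residue, where W is the least power of two above 200Nℓ. The lifted point is within total variation distance 2Nℓ/W≤1/100 of uniform. So each answer is wrong with probability at most 0.11.

By Markov's inequality, with probability at least 2/3 no more than a third of the answers are wrong. Berlekamp–Welch decoding [9] recovers a polynomial of degree at most D from ℓ−1 values with fewer than (ℓ−1−D)/2 errors. It therefore gives Φ along the line, and in particular Φ(**z**) modulo ℓ. Repetition and majority vote make the error exponentially small. □

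To conclude, DL-Lite Bayesian networks can give every individual its own parameters and retain exact polynomial-time inference with positive evidence, provided that the parameters are combined by a noisy-OR. Every other rational link makes the problem #P-hard. Our hardness proof uses directed roles with separate sending and receiving parameters. We leave open the classification for symmetric roles and for links that are not rational.
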